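\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Ex}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\Prob}[1]{\mathbb{P}\left(#1\right)}

\title{A Short Construction of $H_\infty$ Gaussian Processes\\
from Analytic Covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $k(z,w)$ be a bounded, conjugate-symmetric, positive semidefinite kernel
that is analytic in $z$ on a neighborhood of the closed unit disk. Devonport,
Seiler, and Arcak showed, under further hypotheses, that $k(z^{-1},w^{-1})$ is
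the Hermitian covariance of a conjugate-symmetric Gaussian process with
realizations in $H_\infty$. We give a short proof that needs none of the further
hypotheses. Cholesky elimination at real points near the origin expands $k$ in
functions that decay geometrically by the maximum principle, and the process is
the sum of these functions with independent normal weights. We also revisit the
same authors' $\ell^1$ criterion for mean-zero, conjugate-symmetric, Hermitian
stationary Gaussian processes. It characterizes the processes that have a BIBO
stable version, but it is not necessary for the realizations to lie in
$H_\infty$.
\end{abstract}

Gaussian processes are widely used as priors for unknown linear systems, both
for the impulse response~\cite{pillonetto} and for the transfer
function~\cite{lataire}. To use such a prior in robust control, one has to know
that its realizations are causal and stable. The designer usually specifies only
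a covariance, so this has to be read off from the covariance.

Devonport, Seiler, and Arcak~\cite{dsa}, continuing~\cite{dsa-conf}, take up
this question in the frequency domain. Their main result
\cite[Theorem~2.4]{dsa} turns a kernel that is analytic near the closed unit
disk, and satisfies a symmetry condition and an increment condition, into a
conjugate-symmetric Gaussian process with realizations in $H_\infty$. The proof
builds a process from a basis of the reproducing kernel Hilbert space and
differentiates it in mean square. It then takes a continuous version of the
derivative by a sample-path continuity criterion, integrates along paths, checks
that the result is a version of the original process, and symmetrizes.

The literature on random analytic functions offers two shorter routes. The first
keeps the Hilbert space basis $\psi_n$. One shows that the $\psi_n$ are analytic
and that $\sum|\psi_n|^2$ converges locally uniformly, and then applies the
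convergence theorem for random analytic series
(\cite[Lemma~2.2.3]{hkpv}; see also~\cite{shirai}), which rests on a maximal
inequality for function-valued sums. The second route uses Taylor coefficients,
as in the classical theory of analytic random processes of
Lo\`eve~\cite{loeve} and Belyaev~\cite{belyaev}. One expands $k$ in a double
power series, bounds the coefficients by Cauchy's formula in two variables, and
shows by a limiting argument that they form a positive semidefinite matrix. One
then produces a Gaussian sequence with that covariance, by Kolmogorov's
extension theorem or by factoring the matrix.

This paper makes two contributions. The first is a proof of
\cite[Theorem~2.4]{dsa} that factors the kernel itself, without passing to a
function space or a coefficient matrix. Section~\ref{sec:prelim} fixes the
setting, and Section~\ref{sub:general} gives the construction
(Theorem~\ref{thm:main}). Each step of Cholesky elimination gives the residual
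kernel one more zero and does not increase its diagonal. The maximum principle
in one variable then forces geometric decay, so the random series converges
absolutely. No derivative or power series of $k$ is taken, and the only random
input is a sequence of independent normals. The increment condition, which turns
out to be very restrictive (Remark~\ref{rem:increment}), is not used.

The ingredients are known. The Cholesky factors are the Newton basis of M\"uller
and Schaback~\cite{muller}. The closest earlier argument is that of Townsend and
Trefethen~\cite{townsend}, who prove geometric convergence of pivoted
elimination for functions on a rectangle that continue analytically to a
sufficiently large region. We take from them the idea of dividing the residual
by the polynomial that vanishes at the pivots and applying the maximum
principle. The rapid decay of conditional variances for analytic kernels is also
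familiar in regression~\cite{yarotsky,karvonen}. What we add is the observation
that real pivots clustered at the center of the disk make this estimate work on
any neighborhood of the closed disk, however thin, and that it then yields the
existence, analyticity, boundedness, and symmetry of the process together.

The second contribution concerns the companion result
\cite[Theorem~2.6]{dsa}, an $\ell^1$ criterion for mean-zero,
conjugate-symmetric, Hermitian stationary Gaussian processes. That paper treats
BIBO stability and membership in $H_\infty$ as the same property, and here the
difference matters. In Section~\ref{sub:stationary} we prove the criterion for
the existence of a BIBO stable version, and show by a classical example that it
is not necessary for $H_\infty$. We do not treat the regression and upcrossing
formulas of~\cite{dsa}.

\subsection*{Notation}

We follow~\cite{dsa} in writing $j$ for the imaginary unit, $z^*$ for the
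complex conjugate, $E=\{|z|>1\}$, and $\bar E=\{|z|\ge1\}$. A function on
$\bar E$ belongs to $H_\infty$ if it is bounded on $\bar E$ and analytic on $E$.
The symbols $X_0,X_1,\dots$ and $Y_0,Y_1,\dots$ denote independent real standard
normal variables.

\section{Preliminaries}
\label{sec:prelim}

A kernel $k:D\times D\to\C$ is \emph{positive semidefinite} if
$\sum_{i,l}c_ic_l^*k(z_i,z_l)\ge0$ for all finite families $z_i\in D$,
$c_i\in\C$. The Cauchy--Schwarz inequality for this Hermitian form says that,
for every $x\in D$,
\begin{equation}
    \label{eq:cs}
    \Bigl|\sum_i c_i\,k(z_i,x)\Bigr|^2
    \le k(x,x)\sum_{i,l}c_ic_l^*\,k(z_i,z_l).
\end{equation}
In particular,
\begin{equation}
    \label{eq:cs2}
    |k(z,w)|^2\le k(z,z)\,k(w,w).
\end{equation}

We use two elementary facts from probability.
\begin{itemize}
    \item[(P1)] If $Z_n\ge0$ and $\sum_n\Ex{Z_n}<\infty$, then
    $\sum_nZ_n<\infty$ almost surely.
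    \item[(P2)] An almost sure limit of mean-zero Gaussian vectors is a
    mean-zero Gaussian vector, and the covariance matrices converge to its
    covariance matrix.
\end{itemize}
The first follows from monotone convergence and the second from the convergence
of characteristic functions. A complex vector is called Gaussian when its real
and imaginary parts are jointly Gaussian, possibly with a degenerate law.

\subsection{$H_\infty$ Gaussian Processes}

The following terms are those of~\cite{dsa}.

\begin{definition}
    A \emph{z-domain Gaussian process} on $D\subseteq\C$ is a measurable map
    $f:\Xi\times D\to\C$, with $\Xi$ a probability space, for which every vector
    $(f(z_1),\dots,f(z_n))$ is Gaussian. When the mean is zero, its
    \emph{Hermitian} and \emph{complementary covariances} are
    \[
        k(z,w)=\Ex{f(z)f(w)^*},\qquad \tilde k(z,w)=\Ex{f(z)f(w)}.
    \]
    The process is \emph{proper} if $\tilde k=0$. It is \emph{conjugate
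    symmetric} if, almost surely, $f(z^*)=f(z)^*$ for all $z$. It is an
    \emph{$H_\infty$ process} if almost every realization belongs to $H_\infty$.
\end{definition}

A \emph{version} of $f$ is a process that equals $f$ almost surely at each fixed
$z$. Our hypotheses on the kernel are the following.

\begin{definition}
    \label{def:admissible}
    Let $D\subseteq\C$ be closed under conjugation and contain the closed unit
    disk in its interior. A kernel $k$ on $D$ is \emph{admissible} if it is
    bounded and positive semidefinite, $k(\cdot,w)$ is analytic in the interior
    of $D$ for each $w\in D$, and
    \begin{equation}
        \label{eq:symmetry}
        k(z^*,w^*)=k(z,w)^*\qquad\text{for all }z,w\in D.
    \end{equation}
\end{definition}

Each of these conditions is among the hypotheses of \cite[Theorem~2.4]{dsa}.

\section{Constructing $H_\infty$ Gaussian Processes}
\label{sec:construct}

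We treat general admissible kernels first and stationary covariances second.
Proofs not given here are in Section~\ref{sec:proofs}.

\subsection{General Sufficient Conditions}
\label{sub:general}

Given a positive semidefinite kernel $k$ and distinct points
$x_0,x_1,\dots$ of its domain, Cholesky elimination starts from $k_0=k$ and sets
\begin{equation}
    \label{eq:cholesky}
    \phi_n(z)=\frac{k_n(z,x_n)}{\sqrt{k_n(x_n,x_n)}},
    \qquad
    k_{n+1}(z,w)=k_n(z,w)-\phi_n(z)\phi_n(w)^*,
\end{equation}
with $\phi_n=0$ if $k_n(x_n,x_n)=0$. Taking the $x_n$ real and close to the
origin gives the following deterministic lemma. Its proof opens
Section~\ref{sec:proofs}.

\begin{lemma}
    \label{lem:expansion}
    Let $k$ be admissible. There are constants $r>1$, $C<\infty$, and
    $\rho\in(0,1)$, and functions $\phi_n$ analytic on $\{|z|<r\}$, such that
    for $|z|,|w|<r$,
    \begin{equation}
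        \label{eq:expansion}
        \phi_n(z^*)=\phi_n(z)^*,\qquad
        |\phi_n(z)|\le C\rho^n,\qquad
        k(z,w)=\sum_{n=0}^\infty\phi_n(z)\phi_n(w)^*.
    \end{equation}
\end{lemma}

Attaching normal weights to the $\phi_n$ gives the main theorem, which contains
\cite[Theorem~2.4]{dsa}.

\begin{theorem}
    \label{thm:main}
    Let $k$ be admissible. Then there is a mean-zero, conjugate-symmetric
    $H_\infty$ Gaussian process $g$ with Hermitian covariance
    $k(z^{-1},w^{-1})$. Its realizations are bounded and analytic on
    $\{|z|>1/r\}$ for a nonrandom $r>1$.
\end{theorem}

\begin{proof}
    Take $r$, $C$, $\rho$, and $\phi_n$ from Lemma~\ref{lem:expansion}. By (P1),
    the event $\{\sum_n\rho^n|X_n|<\infty\}$ has probability one. On this event
    put
    \begin{equation}
        \label{eq:process}
        g(z)=\sum_{n=0}^\infty X_n\,\phi_n(z^{-1}),\qquad |z|>1/r,
    \end{equation}
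    and off it put $g=0$. The $n$th term is analytic, conjugate symmetric, and
    bounded by $C\rho^n|X_n|$. The series therefore converges uniformly, and
    every realization is bounded, analytic, and conjugate symmetric. As a
    pointwise limit of jointly measurable maps, $g$ is jointly measurable. By
    (P2) it is Gaussian with mean zero, and
    \[
        \Ex{g(z)g(w)^*}=\sum_{n=0}^\infty\phi_n(z^{-1})\phi_n(w^{-1})^*
        =k(z^{-1},w^{-1}).\qedhere
    \]
\end{proof}

The construction also gives a way to sample $g$. Keeping the first $N$ terms
of~\eqref{eq:process} leaves an error whose expected supremum norm is at most
$C\rho^N/(1-\rho)$.

\begin{example}[Geometric process]
    \label{ex:geometric}
    Let $0<\alpha<1$. The kernel $k(z,w)=1/(1-\alpha zw^*)$ is admissible on
    $\{|z|\le R\}$ whenever $1<R<\alpha^{-1/2}$, and Theorem~\ref{thm:main}
    gives the geometric process of \cite[Example~2]{dsa}. For distinct real
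    $x_n$, the recursion~\eqref{eq:cholesky} yields
    \[
        \phi_n(z)=\pm\frac{\sqrt{1-\alpha x_n^2}}{1-\alpha x_nz}
        \prod_{i<n}\frac{\sqrt\alpha\,(z-x_i)}{1-\alpha x_iz}.
    \]
    These are the classical Takenaka--Malmquist functions of $\sqrt\alpha\,z$.
    The product displays the $n$ zeros that cause the decay.
\end{example}

\begin{remark}
    \label{rem:increment}
    The increment condition in \cite[(2.1)]{dsa} asks that, for some $\delta>0$,
    \[
        k_{11}(z,z)+k_{11}(w,w)-2k_{11}(z,w)\le|z-w|^{2+\delta},
        \qquad k_{11}=\frac{\partial^2k}{\partial z\,\partial w^*}.
    \]
    Differentiating~\eqref{eq:expansion} term by term shows that the real part
    of the left side is $\sum_n|\phi_n'(z)-\phi_n'(w)|^2$ for $|z|,|w|<r$. The
    condition thus forces $\phi_n''=0$ for every $n$, so that $g$ has the form
    $h_0+h_1z^{-1}$. It has to be dropped if the theorem is to cover models of
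    infinite order, such as Example~\ref{ex:geometric}.
\end{remark}

The proof in~\cite{dsa} passes through an existence result for proper processes
on simply connected domains \cite[Lemma~2.1]{dsa}. We did not need it, but the
same argument gives such a result on any open set.

\begin{proposition}
    \label{prop:open}
    Let $k$ be positive semidefinite on a nonempty open set $U\subseteq\C$.
    Suppose that $k(\cdot,w)$ is analytic for each $w$ and that $k(z,z)$ is
    locally bounded. Then there is a mean-zero proper Gaussian process on $U$
    with Hermitian covariance $k$ and analytic realizations.
\end{proposition}

\subsection{Hermitian Stationary Processes}
\label{sub:stationary}

In this subsection $k$ and $\tilde k$ are the covariances of a given process on
$\bar E$.

\begin{definition}
    A mean-zero Gaussian process $f$ on $\bar E$ is \emph{Hermitian stationary}
    if $k(e^{j\theta},e^{j\varphi})$ depends only on $\theta-\varphi$. It is
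    \emph{BIBO stable} if, almost surely, there is an absolutely summable
    sequence $(h_n)$ with $f(z)=\sum_{n\ge0}h_nz^{-n}$ for all $z\in\bar E$.
\end{definition}

Every BIBO stable process is an $H_\infty$ process. The next theorem is
\cite[Theorem~2.6]{dsa} with stability understood in the BIBO sense. We state it
for versions, since the covariances do not distinguish between them. The
summability condition is the diagonal case of the known criterion for a Gaussian
impulse response to be stable; see Khosravi and Smith~\cite{khosravi}.

\begin{theorem}
    \label{thm:stationary}
    Let $f$ be a mean-zero, conjugate-symmetric, Hermitian stationary Gaussian
    process on $\bar E$. Then $f$ has a BIBO stable version if and only if
    \begin{equation}
        \label{eq:stationary}
        k(z,w)=\sum_{n=0}^\infty a_n^2(zw^*)^{-n},\qquad
        \tilde k(z,w)=\sum_{n=0}^\infty a_n^2(zw)^{-n}
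    \end{equation}
    for some $a_n\ge0$ with $\sum_na_n<\infty$. Such a version has the form
    $\sum_{n:a_n>0}a_nX_nz^{-n}$ with independent real standard normals $X_n$.
\end{theorem}

If stability is understood as membership in $H_\infty$, the ``only if'' part of
\cite[Theorem~2.6]{dsa} is false. Its proof infers that the impulse response is
absolutely summable from the boundedness of the transfer function, and the next
example shows that this step cannot be repaired. The example is a case of a
theorem of Paley and Zygmund \cite[Chapter~7]{kahane}; we include a direct
proof.

\begin{proposition}
    \label{prop:counterexample}
    There is a mean-zero, conjugate-symmetric, Hermitian stationary $H_\infty$
    Gaussian process with continuous covariances given by~\eqref{eq:stationary},
    where $a_0=0$ and $a_n=1/n$ for $n\ge1$. No nonnegative summable sequence
    gives the same covariances.
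\end{proposition}

\section{Conclusion}

For an admissible kernel, the existence of a conjugate-symmetric $H_\infty$
Gaussian process follows from the Cauchy--Schwarz inequality, one use of the
maximum principle, and a geometric series. The argument needs analyticity
slightly beyond the unit circle, as does the theorem it reproves. It does not
decide which covariances that are merely continuous on the circle give bounded
realizations. Theorem~\ref{thm:stationary} and
Proposition~\ref{prop:counterexample} show that for such covariances BIBO
stability and the $H_\infty$ property have to be studied separately.

\section{Proofs of Main Results}
\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:expansion}]
    Let $|k|\le M$, and choose $\varepsilon>0$ so that the disk
    $\{|z|\le1+4\varepsilon\}$ lies in the interior of $D$.
    Run~\eqref{eq:cholesky} with $x_n=\varepsilon/(n+1)$.

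    By induction, every $k_n$ is positive semidefinite, is analytic in $z$, and
    satisfies~\eqref{eq:symmetry}. Indeed, \eqref{eq:cs} for $k_n$ with $x=x_n$
    says that $k_{n+1}$ is positive semidefinite. The function $\phi_n$ is
    analytic, and $\phi_n(z^*)=\phi_n(z)^*$ because $x_n$ is real, so $k_{n+1}$
    inherits the other two properties.

    On the diagonal we have
    \begin{equation}
        \label{eq:diagonal}
        0\le k_{n+1}(z,z)=k_n(z,z)-|\phi_n(z)|^2,
        \qquad k_{n+1}(x_n,x_n)=0.
    \end{equation}
    Hence $k_n(z,z)$ is at most $M$ and vanishes at $x_0,\dots,x_{n-1}$.
    By~\eqref{eq:cs2}, the same holds for $|k_n(z,w)|$, for each fixed $w$. The
    function
    \[
        z\longmapsto\frac{k_n(z,w)}{(z-x_0)\cdots(z-x_{n-1})}
    \]
    is therefore analytic. Its modulus is at most $M/(1+3\varepsilon)^n$ on the
    circle $|z|=1+4\varepsilon$, and so also inside it by the maximum principle.
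    For $|z|<r:=1+\varepsilon$, each factor $|z-x_i|$ is at most
    $1+2\varepsilon$, which gives
    \[
        |k_n(z,w)|\le M\rho^{2n},
        \qquad\text{where }
        \rho:=\sqrt{\frac{1+2\varepsilon}{1+3\varepsilon}}<1.
    \]
    Since $k_n(z,w)=k(z,w)-\sum_{i<n}\phi_i(z)\phi_i(w)^*$, this proves the
    expansion of $k$. Finally, \eqref{eq:diagonal} gives
    $|\phi_n(z)|^2\le k_n(z,z)\le M\rho^{2n}$ for $|z|<r$, so we may take
    $C=\sqrt M$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. The remaining proofs concern
the supplementary results.

\begin{proof}[Proof of Proposition~\ref{prop:open}]
    Cover $U$ by disks $B_i=\{|z-c_i|<\varepsilon_i\}$, $i=0,1,\dots$, such that
    each $B_i'=\{|z-c_i|\le5\varepsilon_i\}$ lies in $U$. Let $M_i$ bound
    $k(z,z)$ on $B_i'$. Choose distinct points $x_n$ with $x_n\in B_i$ whenever
    $n+1$ is an odd multiple of $2^i$, and run~\eqref{eq:cholesky}.

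    As in the preceding proof, $k_n$ is positive semidefinite and analytic in
    $z$, it vanishes for $z=x_0,\dots,x_{n-1}$, and $|k_n|\le M_i$ on
    $B_i'\times B_i'$. At least $\lfloor n/2^{i+1}\rfloor$ of these zeros lie in
    $B_i$. Each of those is at distance at least $4\varepsilon_i$ from the
    boundary of $B_i'$ and at most $2\varepsilon_i$ from any point of $B_i$.
    Dividing them out and applying the maximum principle gives
    \[
        |\phi_n(z)|^2\le k_n(z,z)\le M_i\,2^{-\lfloor n/2^{i+1}\rfloor},
        \qquad z\in B_i.
    \]
    Thus $\sum_n\sup_{B_i}|\phi_n|<\infty$ for each $i$, and $k_n\to0$ on
    $U\times U$ by~\eqref{eq:cs2}. By (P1), the series
    $f=2^{-1/2}\sum_n(X_n+jY_n)\phi_n$ almost surely converges uniformly on
    every $B_i$. Set $f=0$ on the exceptional event. The realizations are then
    analytic, and by (P2) the process is Gaussian with mean zero, Hermitian
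    covariance $k$, and complementary covariance zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stationary}]
    For $N>n\ge0$ and $\zeta=e^{2\pi j/N}$, define
    \[
        A_{n,N}=\frac1N\sum_{l=0}^{N-1}f(\zeta^l)\,\zeta^{ln}.
    \]
    If a realization equals $\sum_mh_mz^{-m}$ on $\bar E$ with $(h_m)$
    absolutely summable, then $A_{n,N}=h_n+h_{n+N}+h_{n+2N}+\cdots$, which tends
    to $h_n$ as $N\to\infty$.

    Suppose first that $f$ has a BIBO stable version $\sum_nh_nz^{-n}$. Almost
    surely it agrees with $f$ at all roots of unity, so $A_{n,N}\to h_n$ almost
    surely. The $A_{n,N}$ are jointly Gaussian with mean zero, and they are real
    by conjugate symmetry. By stationarity, shifting both indices by one in
    \[
        \Ex{A_{m,N}A_{n,N}^*}
        =\frac1{N^2}\sum_{l,p\bmod N}k(\zeta^l,\zeta^p)\,\zeta^{lm-pn}
    \]
    shows that this sum equals $\zeta^{m-n}$ times itself. It therefore vanishes
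    for distinct $m,n<N$. By (P2), the $h_n$ are real, jointly Gaussian, mean
    zero, and uncorrelated, and so they are independent. Let $a_n$ be the
    standard deviation of $h_n$, and put $X_n=h_n/a_n$ when $a_n>0$. Applying
    (P2) to the partial sums gives~\eqref{eq:stationary}.

    To see that $(a_n)$ is summable, choose $L$ so that the event
    $G=\{\sum_n|h_n|\le L\}$ has probability at least $3/4$. The standard normal
    density is less than $1/2$, so $\Prob{|h_n|\ge a_n/2}\ge1/2$. Hence
    $\Ex{|h_n|\mathbf 1_G}\ge(a_n/2)(1/4)$. Summing over $n$ gives
    $\sum_na_n\le8L$.

    Conversely, suppose that~\eqref{eq:stationary} holds with
    $\sum_na_n<\infty$. By (P1), the process $g(z)=\sum_na_nX_nz^{-n}$ is BIBO
    stable. By (P2) it has the same two covariances as $f$, and thus the same
    finite-dimensional distributions. Consider the event that the limits
    $h_n=\lim_NA_{n,N}$ exist and are absolutely summable, and, for a fixed $z$,
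    the event that in addition $f(z)=\sum_nh_nz^{-n}$. Each depends measurably
    on countably many values of the process. The corresponding events for $g$
    have probability one, so these do too. Therefore $\sum_nh_nz^{-n}$, set to
    zero off the first event, is a BIBO stable version of $f$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counterexample}]
    For $N=1,2,4,\dots$ let $P_N(z)=\sum_{n=N}^{2N-1}n^{-1}X_nz^{-n}$, and let
    $S_N=\sup_{\bar E}|P_N|$. The function $P_N^2$ has fewer than $2N$ nonzero
    coefficients, and $S_N^2$ is at most the sum of their moduli. The
    Cauchy--Schwarz inequality and Parseval's identity give
    \[
        S_N^4\le 2N\cdot\frac1{2\pi}\int_{-\pi}^{\pi}
        |P_N(e^{j\theta})|^4\,d\theta .
    \]
    A mean-zero complex Gaussian variable $Z$ satisfies
    $\Ex{|Z|^4}\le3\,(\Ex{|Z|^2})^2$, by Minkowski's inequality applied to
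    $(\operatorname{Re}Z)^2+(\operatorname{Im}Z)^2$. Since
    $\Ex{|P_N(e^{j\theta})|^2}\le1/N$, we obtain $\Ex{S_N^4}\le6/N$, and so
    $\Ex{S_N}\le(6/N)^{1/4}$.

    This bound is summable over powers of two. By (P1), the series
    $f=\sum_NP_N$ almost surely converges uniformly on $\bar E$; set $f=0$
    otherwise. Then $f$ is a conjugate-symmetric $H_\infty$ process. By (P2) it
    is Gaussian with mean zero and has the stated covariances, which are
    continuous and make $f$ Hermitian stationary. In any
    representation~\eqref{eq:stationary}, the $a_n^2$ are the Laurent
    coefficients of $k(z,1)$. Hence $a_n=1/n$ for $n\ge1$, and this sequence is
    not summable.
\end{proof}

\end{document}
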